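# How Far Can Candidate Sets Be Cleaned? A Characterization for Partial-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial-label learning (PLL), every training instance comes with a set of candidate labels, one of which is correct. Candidate cleaning methods shrink these sets, and their guarantees typically rest on a classifier or representation that is already accurate. This article asks how far *any* method can shrink the sets while deleting only a vanishing fraction of the correct labels. We answer the question in the realizable setting for every hypothesis class, every countable label space, and every ambiguity degree $\gamma\in(0,1)$. Candidate sets of bounded size can be cleaned to $\ell$ labels if and only if a new combinatorial parameter, the confusion dimension, is finite. For $\gamma<1/\ell$, this parameter is the $\ell$-Natarajan dimension, intersecting with a valid prediction set suffices, and the optimal trade-off between size and deletions has a closed form. At $\gamma=1/\ell$, cleaning can abruptly become no better than random deletion. We also construct classes that can be cleaned to singletons although they cannot be learned, even from correct labels.

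## 1 Introduction

Annotation often narrows a label down without determining it. A caption may name several people for one face, or several annotators may disagree. Partial-label learning (PLL; Cour et al., 2011) models such data by attaching to each instance a candidate set that contains the unknown correct label.

Several recent methods remove labels from these sets before or during training (Xu et al., 2023; He et al., 2024). Fuchs and Kalinke (2025) intersect each candidate set with a conformal prediction set. They calibrate the prediction sets to meet the observed candidate sets, derive coverage from the consistency of the underlying classifier, and leave the minimality of their sets open.

This article studies cleaning as a statistical problem of its own. *Given a hypothesis class and an ambiguity degree, how many candidates must be kept if almost all correct labels are to survive?* Results on learning do not answer this question. A cleaner sees the candidate set of the instance it treats, which a predictor does not. On the other hand, it never sees a confirmed label, and several labelings may explain the same data equally well. We show that the second effect takes only finitely many forms for each target size and that it is the only obstacle.

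We make the following **contributions**.

- *Characterization.* A class can be cleaned to $\ell$ labels exactly when its confusion dimension is finite (Theorem 4.3). The number of labels may be infinite.
- *Validity and minimality.* Below a sharp ambiguity threshold, two observable properties make a prediction set valid for the correct label. Cleaning with such a set attains the minimax size, which we compute (Theorem 4.5).
- *Separation from learning.* The Natarajan dimension determines the error of cleaning to singletons up to a logarithmic factor when $\gamma$ is bounded away from zero (Theorem 4.6). Hence, some unlearnable classes can be cleaned completely (Corollary 4.7).

**Structure of the paper.** Section 2 defines the cleaning problem and Section 3 reviews earlier work. Section 4 states our results and algorithm, and Section 5 works out two examples. Appendix A contains the proofs, which use the auxiliary results of Appendix B and the external results of Appendix C.

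## 2 Notations

This section fixes the data model and the cleaning task.

Let $\mathcal X$ be a feature space, which we take to be countable to avoid questions of measurability. Let $\mathcal Y\subseteq\mathbb N$ be a finite or infinite label space, let $\emptyset\ne\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and write $[n]=\{1,\dots,n\}$. We put $\mathcal H|_{x_1,\dots,x_d}=\{(h(x_1),\dots,h(x_d)):h\in\mathcal H\}$. A sequence of pairs $(x,y)$ is *realizable* if one $h\in\mathcal H$ agrees with all of them.

Fix $\gamma\in(0,1)$ and an integer $m\ge2$. Let $\mathcal P$ be the set of laws of triples $(X,Y,S)$ such that, for some $h\in\mathcal H$, we have $Y=h(X)\in S$ and $|S|\le m$ almost surely, and

$$
\mathbb P(y\in S\mid X=x)\le\gamma\qquad\text{for all }x\text{ and all }y\ne h(x).\tag{1}
$$

This is the small-ambiguity-degree condition. The candidate mechanism is unknown and may depend on $x$ arbitrarily. For finite $\mathcal Y$, the choice $m=|\mathcal Y|$ makes the size restriction void.

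Let $(X_i,Y_i,S_i)_{i\in[n]}$ be i.i.d. from a law in $\mathcal P$. A *cleaner* is a possibly randomized procedure that maps $(X_i,S_i)_{i\in[n]}$ to nonempty sets $T_i\subseteq S_i$. Its deletion rate and size are

$$
\mathrm{del}_n=\sup_{\mathcal P}\frac1n\sum_{i=1}^n\mathbb P(Y_i\notin T_i),\qquad
\mathrm{size}_n=\sup_{\mathcal P}\frac1n\sum_{i=1}^n\mathbb E|T_i|.
$$

The class is *$\ell$-cleanable* if some cleaner always returns sets with $|T_i|\le\ell$ and has $\mathrm{del}_n\to0$. The least such $\ell$ is the *cleaning number*.

We write $x_i$ and $y_i$ for the realizations of $X_i$ and $Y_i$. A *consistent labeling* is a vector $f\in\mathcal H|_{x_1,\dots,x_n}$ with $f_i\in S_i$ for all $i$. A *prediction set* is a set $C\subseteq\mathcal X\times\mathcal Y$, and $C(x)=\{y:(x,y)\in C\}$.

The *$\ell$-Natarajan dimension* $N_\ell$ is the supremum of all $d$ such that $B_1\times\dots\times B_d\subseteq\mathcal H|_{x_1,\dots,x_d}$ for some points $x_j$ and some sets $B_j$ of $\ell+1$ labels. Thus, $N_1$ is the Natarajan dimension.

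All $O(\cdot)$ and $o(\cdot)$ terms refer to $n\to\infty$ with $\mathcal H,\gamma,\ell,m$ fixed. They are uniform over $\mathcal P$ and over datasets.

## 3 Existing Work

Section 3.1 covers PLL and candidate cleaning. Section 3.2 covers set-valued prediction.

### 3.1 Partial-Label Learning

Cour et al. (2011) introduce the ambiguity degree. They bound the prediction and disambiguation errors of a classifier in terms of how often it misses the candidate set. Liu and Dietterich (2014) show that, under (1), empirical risk minimization learns every class of finite Natarajan dimension on finitely many labels. Their bound grows with $\log|\mathcal Y|$. Cabannes et al. (2021) analyze a disambiguation method under separation assumptions.

Xu et al. (2023) remove candidates by a margin rule, and He et al. (2024) bound the pruning error of a nearest-neighbor vote. Fuchs and Kalinke (2025) call $C$ valid with respect to the candidate sets if $S\cap C(X)\ne\emptyset$ with high probability. We refer to this property as *PLL validity*. Their Theorem 4.1 derives it from coverage of the correct label. Their Theorem 4.4 states coverage of the Bayes label under a Bernstein condition and an estimation-error bound.

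These works give sufficient conditions for particular methods. To our knowledge, no earlier work characterizes the classes that can be cleaned to a given size.

### 3.2 Set-Valued Predictions

Cauchois et al. (2022) study PLL validity under the name weak coverage. They show that, without assumptions, covering the correct label requires covering essentially every candidate. Javanmardi et al. (2023) construct valid conformal sets from partial labels.

With correct labels, learnability is characterized by the DS dimension, and finite Natarajan dimension does not suffice (Brukhim et al., 2022). Charikar and Pabbaraju (2023) extend the characterization to lists. The $\ell$-Natarajan dimension appears in their work and in that of Daniely et al. (2015). Pabbaraju (2026) determines the optimal sample complexity, building on Hanneke et al. (2026a). Hanneke et al. (2026b) study instances with several correct answers, where tuples of hypotheses that explain the same observations also govern learnability. All of these results concern prediction at a new instance.

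## 4 The Limits of Candidate Cleaning

Section 4.1 states the characterization, Section 4.2 treats validity and minimality, and Section 4.3 presents the algorithm. Section 4.4 separates cleaning from learning, and Section 4.5 places the results.

### 4.1 Confusions

Suppose that $t$ annotators each contribute one label to a candidate set, and that condition (1) holds no matter which annotator is correct. The following definition describes this situation.

**Definition 4.1.** Let $t\ge2$. Let $W=(W_1,\dots,W_t)$ be a random vector with finitely many values, and put $S_W=\{W_1,\dots,W_t\}$. We call $W$ a *$\gamma$-confusion of order $t$* if $\mathbb P(|S_W|=t)>0$ and

$$
\mathbb P(W_a=u,\ v\in S_W)\le\gamma\,\mathbb P(W_a=u)\qquad\text{for all }a\in[t]\text{ and all }u\neq v.\tag{2}
$$

Its *pattern* is the tuple $\mathbf A=(A_1,\dots,A_t)$ of the supports of $W_1,\dots,W_t$. A tuple $(B^1,\dots,B^t)$ of label sets is a *copy* of $\mathbf A$ if a single injection $\bigcup_aA_a\to\mathcal Y$ maps every $A_a$ onto $B^a$.

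The class $\mathcal H$ *shatters* $\mathbf A$ on $x_1,\dots,x_d$ if there are copies $(B_j^1,\dots,B_j^t)$, $j\in[d]$, with

$$
B^a_1\times\dots\times B^a_d\subseteq\mathcal H|_{x_1,\dots,x_d}\qquad\text{for every }a\in[t].
$$

The *confusion dimension* $\mathrm{cd}_{\gamma,\ell}$ is the supremum of all $d\ge0$ such that $\mathcal H$ shatters, on some $d$ points, the pattern of some $\gamma$-confusion of order $\ell+1$.

Distinct sets form a *sunflower* if all their pairwise intersections coincide.

**Lemma 4.2.** *Let $t\ge2$.*

*(i) The complete pattern $([t],\dots,[t])$ is the pattern of a $\gamma$-confusion of order $t$.*

*(ii) So is every sunflower of $t$ sets of a common size $r\ge1/\gamma$.*

*(iii) Every set in the pattern of a $\gamma$-confusion of order $t$ has at least $\min\{t,1/\gamma\}$ elements. In particular, it has at least two.*

Our main result states that confusions are the only obstacle to cleaning.

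**Theorem 4.3.** *Let $1\le\ell<m$. Then, $\mathcal H$ is $\ell$-cleanable if and only if $\mathrm{cd}_{\gamma,\ell}<\infty$.*

**Corollary 4.4.** *Let $1\le\ell<m$.*

*(i) Whether $\mathcal H$ is $\ell$-cleanable does not depend on $m$.*

*(ii) If $\gamma<1/\ell$, then $\mathrm{cd}_{\gamma,\ell}=N_\ell$. Hence, $\mathcal H$ is $\ell$-cleanable if and only if $N_\ell<\infty$.*

*(iii) There is a finite set $\Gamma_\ell$ of algebraic numbers such that, for every class, $\ell$-cleanability is constant as $\gamma$ ranges over any interval in $(0,1)\setminus\Gamma_\ell$.*

By (i), if one label can safely be removed from sets of size $\ell+1$, then sets of any bounded size can be reduced to $\ell$ labels. Section 5 shows that the threshold in (ii) is sharp for every $\ell\ge2$ and that $\Gamma_4$ must contain an irrational number.

### 4.2 From PLL Validity to Validity

PLL validity is observable, but it does not imply coverage of the correct label. We add a second observable requirement: the labels that survive the cleaning must be almost freely combinable within $\mathcal H$.

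Fix an integer $d\ge1$ and the instances $x_1,\dots,x_n$. A *box* is a tuple $B=(B_i)_{i\in[n]}$ of finite, possibly empty, label sets. Its *defect* is

$$
\operatorname{def}(B)=\mathbb P\big(B_{U_1}\times\dots\times B_{U_d}\not\subseteq\mathcal H|_{x_{U_1},\dots,x_{U_d}}\big),
$$

where $U_1,\dots,U_d$ are independent and uniform on $[n]$. Shrinking the sets $B_i$ cannot increase the defect.

To prevent overfitting, we use prediction sets with short descriptions. Let $M_1,\dots,M_n$ be finite label sets, called *menus*, and call $(x_i,y)$ an *atom* if $y\in S_i\cup M_i$. A *test* consists of an integer $c\in\{0,\dots,n\}$ and a list of sequences of $d-1$ atoms each. It rejects $z\in\mathcal X\times\mathcal Y$ if appending $z$ gives an unrealizable sequence for at least $c$ entries of the list.

A prediction set is *simple* if it consists of the pairs that pass a collection of tests, where the number of tests plus the total number of listed sequences is at most $n^{5/8}$. A simple set $C$ is *admissible* if

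$$
S_i\cap C(x_i)\ne\emptyset\ \text{ for all }i
\qquad\text{and}\qquad
\operatorname{def}\big((C(x_i)\cap(S_i\cup M_i))_i\big)\le n^{-1/6}.\tag{3}
$$

**Theorem 4.5.** *Suppose that $b\ge1$ is the least integer with $N_b<\infty$ and that $\gamma<1/b$. Use $d=N_b+1$ and empty menus.*

*(i) For large $n$, an admissible set exists. With probability $1-o(1)$, every admissible $C$ satisfies, for a fresh example,*

$$
\mathbb P(Y\notin C(X))=o(1)\qquad\text{and}\qquad\mathbb P(|S\cap C(X)|>b)=o(1).
$$

*(ii) Let $\alpha\in[0,1]$. Among all cleaners with $\limsup_n\mathrm{del}_n\le\alpha$, the least value of $\limsup_n\mathrm{size}_n$ is*

$$
\max\{1,\ 1+(b-1)\gamma-2\alpha\}.
$$

*It is attained by intersecting with an admissible set and then reducing a random fraction of the results to singletons.*

The optimal average size is therefore less than two, however large the original sets are.

### 4.3 Proposed Algorithm

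For $\gamma\ge1/\ell$, a prediction set can meet every candidate set without containing any correct label. Algorithm 1 handles this case as well. Throughout, we put

$$
t=\ell+1,\qquad r=\lceil1/\gamma\rceil,\qquad d=\mathrm{cd}_{\gamma,\ell}+1,\qquad\zeta=n^{-1/7},\qquad\tau=n/\sqrt{\ln n}.
$$

A box $B$ *escapes* at index $i$ if $|B_i|\ge r$ and $B_i\not\subseteq M_i$.

> **Algorithm 1: Minimax Candidate Cleaning**
>
> **Input:** Dataset $(x_i,S_i)_{i\in[n]}$; class $\mathcal H$; ambiguity degree $\gamma$; target size $\ell$.
>
> 1. Set $M_i\leftarrow\emptyset$ for all $i$.
> 2. Repeat $\lceil\ln n\rceil$ times: among the boxes of defect at most $\zeta$, choose a box $B$ that escapes at the most indices. At each such index, add to $M_i$ an $r$-element subset of $B_i$ that is not contained in $M_i$.
> 3. Let $V$ be the set of consistent labelings that satisfy (V1) and (V2) below.
> 4. Choose a law of nonempty sets $T_i\subseteq S_i$ with $|T_i|\le\ell$ that minimizes $\max_{f\in V}\sum_i\mathbb P(f_i\notin T_i)$. If $V=\emptyset$, choose any such law.
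>
> **Output:** A draw $(T_1,\dots,T_n)$ from this law.

In **phase 1** (Lines 1–2), we build the menus from the unlabeled instances. They absorb almost all sets of at least $r$ labels on which the class varies freely. Sets with fewer than $r$ false labels cannot meet the candidate set every time, by (1).

In **phase 2** (Line 3), we discard implausible labelings. Given prediction sets $C^1,\dots,C^t$, put $A^a_i=C^a(x_i)\cap M_i$. If each of these $t$ sets has at most $\ell$ elements, list their union in increasing order as $e_i(1),e_i(2),\dots$. The *type* of $i$ is then $(e_i^{-1}(A_i^1),\dots,e_i^{-1}(A_i^t))$. Types are tuples of subsets of $[t\ell]$, so their number is bounded. A labeling $f$ must pass two checks.

**(V1)** For every admissible $C$, at most $\tau$ indices satisfy both $|C(x_i)\cap M_i|<r$ and $f_i\notin C(x_i)$.

**(V2)** For all admissible $C^1,\dots,C^t$, every type $\mathbf A$, and all distinct $u,v\in\bigcup_aA_a$,

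$$
\sum_{i\text{ of type }\mathbf A,\ f_i=e_i(u)}\big(\mathbf 1\{e_i(v)\in S_i\}-\gamma\big)\le\tau.
$$

In **phase 3** (Line 4), we protect all remaining labelings at once. The proof shows that any $\ell+1$ of them are pairwise different at only $o(n)$ indices.

### 4.4 Cleaning without Learning

For $\ell=1$, Corollary 4.4 (ii) applies to every $\gamma<1$. In this case, a simple cleaner has a nearly optimal rate.

**Theorem 4.6.** *Let $N_1<\infty$. Returning the singletons of any consistent labeling gives*

$$
\mathrm{del}_n\le\frac{N_1\log_2(4m^2n)}{(1-\gamma)n}.
$$

*If $N_1\ge2$, every cleaner that returns singletons has*

$$
\mathrm{del}_n\ge\frac{\gamma}{4e}\min\Big\{1,\frac{N_1}{(1-\gamma)n}\Big\}.
$$

Neither the number of labels nor the DS dimension enters these bounds.

**Corollary 4.7.** *For every $q\ge1$, there is a class with the following properties.*

*(i) For all $\gamma$ and $m$, the training labels can be recovered with $O(\log n)$ expected mistakes. Moreover, one can learn a prediction set $C$ such that $S\cap C(X)=\{Y\}$ with probability $1-o(1)$.*

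*(ii) Even from correct labels, no learner outputs prediction sets of size at most $q$ whose worst-case miscoverage tends to zero.*

### 4.5 Placement regarding Related Work

Theorem 4.5 (i) is a converse to Theorem 4.1 of Fuchs and Kalinke (2025). If $|C(x)|\le b$ for all $x$ and $b\gamma<1$, a union bound gives

$$
\mathbb P(Y\notin C(X))\le\frac{\mathbb P(S\cap C(X)=\emptyset)}{1-b\gamma}.
$$

For $b=1$, this is the inequality of Cour et al. (2011). Corollary 4.7 shows that such small sets need not be learnable, which is why (3) bounds the defect instead. For cleaning, the quantity to minimize is $|S\cap C(X)|$, and it can equal one while $|C(X)|$ must be large.

Theorem 4.5 (ii) answers a minimax version of the minimality question of Fuchs and Kalinke. It makes no claim about their particular algorithm. For recovering training labels, Theorem 4.6 replaces the dependence on $|\mathcal Y|$ in Liu and Dietterich (2014) by a dependence on $m$.

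Several of our tools are borrowed. Lemma B.4 is a dense form of the hypergraph container method (Balogh et al., 2015; Saxton and Thomason, 2015). Lemma B.5 is a sample compression argument (Littlestone and Warmuth, 1986). Menus are used by Brukhim et al. (2022), who learn them from labeled data. Check (V2) resembles multicalibration (Hébert-Johnson et al., 2018), and Theorem 4.6 uses the classical ghost-sample argument.

Our results assume realizability, and we do not claim that Algorithm 1 is computationally efficient. For $\gamma\ge1/b$, we determine the cleaning number but not the optimal average size of a general class.

## 5 Examples

Section 5.1 shows that the threshold $1/b$ is sharp. Section 5.2 computes a complete phase diagram.

### 5.1 A Collapse at $\gamma=1/b$

**Proposition 5.1.** *Let $\mathcal X=\mathcal Y=\mathbb N$ and $b\ge2$, and let $\mathcal H$ consist of all functions with at most $b$ values. If $\gamma<1/b$, then $\mathcal H$ is $b$-cleanable, and a vanishing deletion rate is attainable with $\limsup_n\mathrm{size}_n<2$. If $\gamma\ge1/b$, every cleaner satisfies*

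$$
\mathrm{size}_n\ge m\,(1-\mathrm{del}_n-1/n).
$$

Up to the term $1/n$, this is the trade-off of deleting candidates uniformly at random. With correct labels, the class is learnable with lists of size $b$ by listing the labels seen so far. Together with Corollary 4.7, this shows that neither of cleaning and list learning implies the other.

### 5.2 An Irrational Threshold

**Proposition 5.2.** *Let $\mathcal X=\mathbb N$, $m=5$, and $\mathcal H=\{1,2\}^{\mathcal X}\cup\{1,3\}^{\mathcal X}\cup\{4,5\}^{\mathcal X}$. With $\varphi=(\sqrt5-1)/2$, the cleaning number is as follows.*

| Ambiguity degree | $0<\gamma\le1/2$ | $1/2<\gamma\le\varphi$ | $\varphi<\gamma<1$ |
|---|---|---|---|
| Cleaning number | 2 | 4 | 5 |

## A Proofs

We prove the statements in the order in which they appear. Of these, Appendix B uses only Lemma 4.2.

### A.1 Proof of Lemma 4.2

**Proof of (i).** With probability $\gamma$, let $W$ be a uniform permutation of $[t]$. Otherwise, let all coordinates equal one uniform element of $[t]$. Given $W_a=u$, each $v\in[t]\setminus\{u\}$ lies in $S_W$ with probability $\gamma$.

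**Proof of (ii).** Write the sets as $K\cup P_a$, where $|K|=c<r$ and the sets $K,P_1,\dots,P_t$ are disjoint. We mix three laws with the following unnormalized weights.

- With weight $r-c$, the coordinates $W_a$ are independent and uniform on the $P_a$.
- With weight $tc$, one uniformly chosen coordinate $W_a$ is uniform on $P_a$, and all others equal one independent uniform element of $K$.
- With weight $cw$, all coordinates equal one uniform element of $K$.

Given $W_a=u\in P_a$, the first two components have probabilities $(r-c)/r$ and $c/r$. Hence, every other element lies in $S_W$ with probability at most $1/r\le\gamma$. Given $W_a=u\in K$, the third component has probability at least $1-\gamma$ once $w$ is large. Thus, (2) holds. The first component has $|S_W|=t$, and $W_a$ has support $K\cup P_a$.

**Proof of (iii).** Suppose that $|A_a|<t$. An outcome with $|S_W|=t$ then has a coordinate $W_{a'}=u\notin A_a$. Since $S_W$ always meets $A_a$,

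$$
1\le\sum_{v\in A_a}\mathbb P(v\in S_W\mid W_{a'}=u)\le\gamma|A_a|.\qquad\square
$$

### A.2 Proof of Theorem 4.3

**Necessity.** Put $t=\ell+1$. Call a pattern of order $t$ *reduced* if it is complete or if all its sets have at most $\ell$ elements. Up to renaming, there are finitely many reduced patterns. If a shattered pattern has a set with at least $t$ elements, then the complete pattern is shattered on the same points. By Lemma 4.2 (i) and the pigeonhole principle, we obtain:

$(\ast)$ $\mathrm{cd}_{\gamma,\ell}=\infty$ if and only if a single reduced pattern of a $\gamma$-confusion of order $t$ is shattered on arbitrarily many points.

In this case, Lemma B.1 bounds $\mathrm{del}_n$ away from zero for every cleaner that keeps at most $\ell$ labels.

**Sufficiency.** Let $\mathrm{cd}_{\gamma,\ell}<\infty$ and run Algorithm 1. Step 1 shows that $V$ contains the correct labeling. Step 2 shows that $t$ members of $V$ rarely all differ. Step 3 turns this into a deletion bound.

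**Step 1.** Condition on the instances, which fixes the menus. Since $(r-1)\gamma<1$, Lemmas B.3 and B.6 show that $(y_i)_i$ satisfies (V1) with probability $1-o(1)$.

For fixed $C^1,\dots,C^t,\mathbf A,u,v$ and $f=(y_i)_i$, the sum in (V2) has nonpositive expectation by (1). Changing one candidate set changes the sum by at most one. We apply Lemma B.5 to each of the boundedly many triples $(\mathbf A,u,v)$. With probability $1-o(1)$, all these sums are at most $n^{5/6}\le\tau$. Hence, $(y_i)_i\in V$ with probability $1-o(1)$.

**Step 2.** For $f^1,\dots,f^t\in V$, let $Z$ be the set of indices at which $f^1_i,\dots,f^t_i$ are pairwise distinct. Let $\beta_n$ be the supremum of $|Z|/n$ over all datasets and all such tuples. We claim that $\beta_n\to0$.

Suppose instead that $|Z|=\Omega(n)$ along a sequence of datasets and tuples. By Lemma B.4, there are admissible sets $C^a$ with $f^a_i\in C^a(x_i)$ for all $i$. Put

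$$
B^a_i=C^a(x_i)\cap(S_i\cup M_i),\qquad A^a_i=C^a(x_i)\cap M_i.
$$

By (3), all these boxes have defect at most $\zeta$. We make three observations.

(a) All but $o(n)$ indices satisfy $|B^a_i|\le\ell$ for every $a$, by Lemma B.2.

(b) Fix $a$. By (V1), all but $t\tau$ of the indices with $|A^a_i|<r$ satisfy $f^1_i,\dots,f^t_i\in B_i^a$. By (a), only $o(n)$ indices with $|A^a_i|<r$ lie in $Z$.

(c) Fix $a$. By Lemma B.3, all but $o(n)$ of the indices with $|A^a_i|\ge r$ satisfy $B^a_i\subseteq M_i$, and hence $f^a_i\in A^a_i$.

By (a) and (b), we may pass to a subsequence along which $\Omega(n)$ indices of $Z$ have one fixed type $\mathbf A$ with $r\le|A_a|\le\ell$ for all $a$. Let $I$ be the set of all indices of this type with $f^a_i\in A^a_i$ for every $a$. By (c), it omits only $o(n)$ indices of this type. For $i$ uniform on $I$, define

$$
W^{(n)}=\big(e_i^{-1}(f_i^1),\dots,e_i^{-1}(f^t_i)\big)\in A_1\times\dots\times A_t.
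$$

The coordinates of $W^{(n)}$ are pairwise distinct with probability bounded away from zero. Moreover, $f_i^1,\dots,f_i^t\in S_i$ and $|I|=\Omega(n)$. Check (V2) for $f^a$ therefore gives, for $u\ne v$,

$$
\mathbb P\big(W^{(n)}_a=u,\ v\in S_{W^{(n)}}\big)\le\gamma\,\mathbb P\big(W^{(n)}_a=u\big)+o(1).
$$

These laws live on a fixed finite set, so a subsequence converges. The limit is a $\gamma$-confusion of order $t$ whose supports are subsets of $A_1,\dots,A_t$. Thus, $(A^1_i,\dots,A^t_i)$ contains its pattern at each of the $\Omega(n)$ indices of type $\mathbf A$. This contradicts Lemma B.2 and proves the claim.

**Step 3.** The set $V$ is finite. Let $p$ be any law on $V$, and let $p_i$ be its $i$-th marginal. Let $T_i$ consist of the $\ell$ most likely labels under $p_i$, or of its whole support if that is smaller. Put $\varepsilon_i=1-p_i(T_i)$.

A draw from $p_i$ avoids any given set of at most $\ell$ labels with probability at least $\varepsilon_i$. Hence, $t$ independent draws are pairwise distinct with probability at least $\varepsilon_i^\ell$. Drawing $f^1,\dots,f^t$ independently from $p$ gives $\frac1n\sum_i\varepsilon_i^\ell\le\beta_n$. By Jensen's inequality, $\frac1n\sum_i\varepsilon_i\le\beta_n^{1/\ell}$.

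By the minimax theorem, the law in Line 4 deletes an expected fraction of at most $\beta_n^{1/\ell}$ of the labels of every $f\in V$. With Step 1, we conclude that $\mathrm{del}_n\le\beta_n^{1/\ell}+o(1)\to0$. $\square$

### A.3 Proof of Corollary 4.4

Part (i) holds because $\mathrm{cd}_{\gamma,\ell}$ does not involve $m$.

For (ii), Lemma 4.2 (i) gives $\mathrm{cd}_{\gamma,\ell}\ge N_\ell$. If $\gamma<1/\ell$, then Lemma 4.2 (iii) shows that every set in a confusion pattern of order $\ell+1$ has at least $\ell+1$ elements. This gives the reverse inequality.

For (iii), fix a reduced pattern. The values of $\gamma$ for which it is the pattern of a $\gamma$-confusion form an upward-closed set. This set is a projection of the solution set of finitely many polynomial equations and inequalities with integer coefficients. By the Tarski–Seidenberg theorem, its infimum is algebraic whenever it is nonempty. Let $\Gamma_\ell$ collect these finitely many infima and apply $(\ast)$. $\square$

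### A.4 Proof of Theorem 4.5

Put $\ell=b$. By Corollary 4.4 (ii), whose identity does not involve $m$, we have $d=\mathrm{cd}_{\gamma,b}+1$. By Lemma B.2, the hypothesis of Lemma B.6 holds with $r=b+1$ and empty menus.

**Proof of (i).** An admissible set exists by Lemma B.4. By Lemmas B.6 and B.2, with probability $1-o(1)$, every admissible $C$ satisfies $y_i\in C(x_i)$ and $|S_i\cap C(x_i)|\le b$ at all but $o(n)$ indices. We now apply Lemma B.5 to the i.i.d. triples, without conditioning on the instances. It transfers these two empirical frequencies to a fresh example.

**Upper bound in (ii).** We use the notation and the event from the proof of Lemma B.6. Every set $F$ of at most $b$ labels satisfies $\mathbb E|S_i'\cap F|\le1+(b-1)\gamma$ by (1). Fix $\theta>0$ and suppose that

$$
\mathbb E|S_i'\cap C(x_i)|>1+(b-1)\gamma+\theta.
$$

As long as at most $b$ labels of $C(x_i)$ have been collected, a fresh candidate set then adds another with probability at least $\theta/m$. Hence, $\mathbb P(|B_i|\ge b+1)\ge(\theta/m)^{b+1}$. By (5), there are only $o(n)$ such indices.

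Since $\theta$ is arbitrary, Lemma B.5 applied to the average of $|S_i\cap C(x_i)|/m$ gives, with probability $1-o(1)$,

$$
\hat s:=\frac1n\sum_i\big(|S_i\cap C(x_i)|-1\big)\le(b-1)\gamma+o(1).
$$

Put $w=\min\{1,2\alpha/\hat s\}$, with $w=0$ if $\hat s=0$. With probability $w$, replace $S_i\cap C(x_i)$ by one of its elements, chosen uniformly. For a set of size $k$, this deletes any given label with probability at most $w(k-1)/k\le w(k-1)/2$. The deletion rate thus grows by at most $w\hat s/2\le\alpha$. The expected average size is $\max\{1,1+\hat s-2\alpha\}$, as required.

**Lower bound in (ii).** Sizes are at least one, which settles $b=1$. For $b\ge2$, let $W_1$ be uniform on $[b]$. With probability $(b-1)\gamma$, let $W_2$ be uniform on the other elements, and otherwise let $W_2=W_1$. This is a $\gamma$-confusion of order two with $\mathbb E|S_W|=1+(b-1)\gamma$. Its pattern $([b],[b])$ is shattered on arbitrarily many points because $N_{b-1}=\infty$. Lemma B.1 gives the bound. $\square$

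### A.5 Proof of Theorem 4.6

**Upper bound.** Condition on the instances. For each $i$, draw two independent candidate sets $S_i^0,S_i^1$. Let a fair coin decide which one is the observed set $S_i$, and call the other $S_i'$. Let $F$ be the set of $f\in\mathcal H|_{x_1,\dots,x_n}$ with $f_i\in S_i^0\cup S_i^1$ for all $i$. Each coordinate takes at most $2m$ values, so $|F|\le(4m^2n)^{N_1}$ by Theorem C.3.

For $f\in F$, let $z(f)$ be the number of indices with $f_i\notin S_i^0\cap S_i^1$. Given the pairs of sets, $f$ is consistent with probability exactly $2^{-z(f)}$. The chosen labeling $\hat f$ therefore satisfies

$$
\mathbb E\,2^{z(\hat f)}\le\mathbb E\sum_{f\in F}2^{z(f)}\mathbf 1\{f\text{ is consistent}\}\le(4m^2n)^{N_1}.
$$

Since $\hat f$ is consistent, $z(\hat f)$ counts the indices with $\hat f_i\notin S_i'$. The sets $S_i'$ are independent of $\hat f$. Hence, (1) and Jensen's inequality give

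$$
(1-\gamma)\,\mathbb E\,\#\{i:\hat f_i\ne y_i\}\le\mathbb E\,z(\hat f)\le N_1\log_2(4m^2n).
$$

**Lower bound.** Take $N_1$ shattered points with their label pairs. Choose the correct label at each point independently and uniformly from its pair. Give mass $p=\min\{1/N_1,\,1/((1-\gamma)n)\}$ to each point but the first, which receives the rest. Let $S$ be the pair with probability $\gamma$ and $\{Y\}$ otherwise.

Consider the event that example $i$ is not at the first point, shows a pair, and shares its point with no example that shows a singleton. Its probability is

$$
(N_1-1)\,p\,\gamma\,\big(1-p(1-\gamma)\big)^{n-1}\ge\frac{N_1\,p\,\gamma}{2e}.
$$

On this event, the correct label is uniform on the pair given the data. Every singleton thus misses it with probability $1/2$, which gives the bound. $\square$

### A.6 Proof of Corollary 4.7

Let $\mathcal H_0$ be the class of Theorem C.4 (i). Keeping only the hypotheses and points of one finite witness per dimension, we may assume that its feature and label spaces are countable. Let $\mathcal H$ consist of the maps $x\mapsto(h_1(x),\dots,h_q(x))$ with $h_1,\dots,h_q\in\mathcal H_0$.

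Suppose that $\mathcal H$ shatters $q+1$ points in Natarajan's sense. Two of the label pairs then differ in the same component. Projecting to this component shows that $\mathcal H_0$ shatters two points, a contradiction. Thus, $N_1\le q$, and Theorems 4.5 and 4.6 give (i).

If $F$ is a $1$-DS witness for $\mathcal H_0$, then $F^q$ is a $q$-DS witness for $\mathcal H$ on the same points. Indeed, replacing any one of the $q$ components by a neighbor gives a different neighbor. Theorem C.4 (ii) and Markov's inequality give (ii). $\square$

### A.7 Proof of Proposition 5.1

The class contains $[b]^{\mathcal X}$, so $N_{b-1}=\infty$. Any $b+1$ sets of size $b+1$ have distinct representatives, so $N_b\le b$. For $\gamma<1/b$, the claims follow from Corollary 4.4 (ii) and Theorem 4.5; cleanability is trivial if $m\le b$.

For $\gamma\ge1/b$, let $W_1,\dots,W_m$ be independent and uniform on $m$ disjoint sets of size $b$. This is a $\gamma$-confusion with $|S_W|=m$. Its pattern is shattered on any distinct points, so Lemma B.1 gives the bound. $\square$

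### A.8 Proof of Proposition 5.2

Call $\{1,2\}$, $\{1,3\}$, and $\{4,5\}$ *edges*. A pattern has finitely many copies on five labels. If it is shattered on arbitrarily many points, we may therefore use the same copy at every point, and each of its sets then lies within an edge. By Theorem 4.3 and Lemma 4.2 (iii), the cleaning number is at least $t\in\{2,\dots,5\}$ exactly when some $\gamma$-confusion of order $t$ has only edges as supports.

**Constructions.** Lemma 4.2 (i) gives order two for every $\gamma$.

Let $U$ and $R$ be independent and uniform on $\{1,2\}$ and $\{4,5\}$. The vector $(U,U,R,R)$ satisfies (2) at level $1/2$. For $\gamma>1/2$, mixing in a sufficiently small mass on $(1,2,4,5)$ gives a $\gamma$-confusion of order four.

Now let $U\in\{1,2\}$, $U'\in\{1,3\}$, and $R$ be independent, with $\mathbb P(U=2)=\mathbb P(U'=3)=\varphi$ and $R$ as before. For the vector $(U,U,U',R,R)$, each conditional probability in (2) equals $0$, $1/2$, $1-\varphi$, $\varphi$, or $1-\varphi^2=\varphi$. For $\gamma>\varphi$, mixing in a small mass on $(1,2,3,4,5)$ gives order five.

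**Order five requires $\gamma>\varphi$.** Suppose that all three edges occur as supports. Summing (2) over the values of a coordinate with support $\{4,5\}$ gives $\mathbb P(1\in S_W)\le\gamma$ and $\mathbb P(2\in S_W)\le\gamma$. Let $W_a$ have support $\{1,2\}$. If $1\notin S_W$, then $W_a=2$ and $3\in S_W$. Hence,

$$
1-\gamma\le\mathbb P(1\notin S_W)\le\mathbb P(W_a=2,\ 3\in S_W)\le\gamma\,\mathbb P(W_a=2)\le\gamma^2.\tag{4}
$$

In order five, some outcome of positive probability uses all five labels, so all three edges occur. Choose $a$ with $W_a=2$ in this outcome. The second inequality in (4) is then strict, which gives $\gamma>\varphi$.

**Order three requires $\gamma>1/2$.** If the three supports differ, this follows from (4). Otherwise, two coordinates, say $W_1$ and $W_2$, share a support $A$. Some outcome has $\{W_1,W_2\}=A$ and $W_3=u\notin A$. Since $S_W$ always meets $A$,

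$$
1<\mathbb E\big[|S_W\cap A|\ \big|\ W_3=u\big]\le2\gamma.\qquad\square
$$

## B Auxiliary Results

The first lemma supplies the lower bounds. The others support the analysis of admissible sets and of Algorithm 1.

**Lemma B.1.** *Let $W$ be a $\gamma$-confusion of order $t\le m$ whose pattern is shattered on $n^3$ points. Every cleaner satisfies*

$$
\mathrm{size}_n+t\,\mathrm{del}_n\ge(1-1/n)\,\mathbb E|S_W|.
$$

*If it keeps at most $t-1$ labels, then $t\,\mathrm{del}_n\ge(1-1/n)\,\mathbb P(|S_W|=t)$.*

*Proof.* The points are distinct because every support has at least two elements. At each point, we use the given copy to identify labels with values of $W$.

Fix $a\in[t]$. Label the points by independent copies of $W_a$, and choose $h\in\mathcal H$ with these labels. Let $X$ be uniform on the points. Given $X=x$, draw $S$ from the law of $S_W$ given $W_a=h(x)$. By (2), this defines a random member of $\mathcal P$.

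The $n$ instances are distinct with probability at least $1-1/n$. Given distinct instances, and averaging over $h$, the pairs $(Y_i,S_i)$ are independent copies of $(W_a,S_W)$. We can therefore run these $t$ conditional experiments together. Draw independent copies $W^{(i)}$ of $W$, give the cleaner the sets $S_i=S_{W^{(i)}}$, and let $Y_i=W^{(i)}_a$ in experiment $a$. In every outcome,

$$
|T_i|+\sum_{a=1}^t\mathbf 1\{W^{(i)}_a\notin T_i\}\ge|S_i|.
$$

If $|T_i|<t$, the sum is also at least $\mathbf 1\{|S_i|=t\}$. Taking expectations and averaging over $i$ proves both claims. $\square$

For the rest of this section, let $t=\ell+1$, $d=\mathrm{cd}_{\gamma,\ell}+1<\infty$, and $\zeta=n^{-1/7}$. All menus satisfy $|M_i|=O(\ln n)$. A tuple of sets *contains* a pattern if suitable subsets of its members form a copy of the pattern.

**Lemma B.2.** *Let $B^1,\dots,B^t$ be boxes of defect at most $\zeta$, and let $\mathbf A$ be the pattern of a $\gamma$-confusion of order $t$. Then, $(B_i^1,\dots,B_i^t)$ contains $\mathbf A$ at no more than $(t\zeta)^{1/d}n$ indices. In particular, a box $B$ of defect at most $\zeta$ has $|B_i|>\ell$ at no more than this many indices.*

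*Proof.* Let $I$ be the set of these indices. If $(|I|/n)^d>t\zeta$, then, by a union bound, some $(U_1,\dots,U_d)\in I^d$ avoids all $t$ events that define the defects. The class then shatters $\mathbf A$ on $d$ points, contrary to the choice of $d$. For the last claim, take $B^1=\dots=B^t=B$ and the complete pattern. $\square$

**Lemma B.3.** *With the final menus of Algorithm 1, every box of defect at most $\zeta$ escapes at $O(n/\ln n)$ indices.*

*Proof.* Put $G=\lceil\ln n\rceil$. Let $E^g_i$ be the set added to $M_i$ in round $g$, and let it be empty if nothing is added. Each box $E^g$ has defect at most $\zeta$. For fixed $i$, the nonempty sets $E^g_i$ are distinct and have size $r$. Let $k_i$ be their number.

If $k_i>r!\,\ell^r$, then $t$ of these sets form a sunflower by Theorem C.1. This sunflower is a confusion pattern by Lemma 4.2 (ii). There are at most $G^t$ choices of rounds and $r$ sizes of the common intersection. By Lemma B.2, at most $rG^t(t\zeta)^{1/d}n$ indices have $k_i>r!\,\ell^r$. Therefore,

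$$
\sum_ik_i\le r!\,\ell^r\,n+rG^{t+1}(t\zeta)^{1/d}n=O(n).
$$

Suppose that a box of defect at most $\zeta$ escapes the final menus at $k$ indices. Menus only grow, so it escaped at these indices in every round. The greedy choice then gives $Gk\le\sum_ik_i$, so $k=O(n/\ln n)$. $\square$

**Lemma B.4.** *For large $n$ and every consistent labeling $f$, some admissible $C$ satisfies $f_i\in C(x_i)$ for all $i$.*

*Proof.* Let $k=\max_i|S_i\cup M_i|=O(\ln n)$. Let $\lambda$ be the law of $(x_U,y)$, where $U$ is uniform on $[n]$ and $y$ is uniform on $S_U\cup M_U$. Put

$$
F=\{(x_i,f_i):i\in[n]\},\qquad\eta=n^{-1/5},\qquad\Delta=\eta/d,\qquad L=\lceil8\Delta^{-2}\ln(3nk)\rceil.
$$

We start from $C=\mathcal X\times\mathcal Y$ and add tests while maintaining $F\subseteq C$.

For a sequence $u$ of $j\le d$ pairs, append $d-j$ independent draws from $\lambda$. Let $p(u)$ be the probability that the result is unrealizable and has all entries in $C$. We stop if $p(\emptyset)\le\eta$.

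Otherwise, choose a longest sequence $u$ over $F$, of length $j\le d$, with $p(u)>\eta-j\Delta$. Sequences over $F$ are realizable, so $j<d$. Put $\theta=\eta-(j+1)\Delta\ge0$. By maximality, $p(u,z)\le\theta$ for all $z\in F$. On the other hand, the $\lambda$-average of $p(u,z)$ is $p(u)>\theta+\Delta$. Hence, the set $Q$ of atoms with $p(u,z)\ge\theta+\Delta/2$ satisfies $\lambda(Q)\ge\Delta/2$ and $Q\subseteq C$.

Draw $L$ independent extensions of $u$ to length $d-1$, and list those whose entries all lie in $C$. For an atom $z\in C$, count the listed sequences that are unrealizable after $z$ is appended. This count is binomial with parameters $L$ and $p(u,z)$. By Theorem C.2, it deviates from its mean by at least $L\Delta/4$ with probability at most $2/(3nk)$. There are at most $nk$ atoms, so some draw has no such deviation.

The test with this list and the threshold $c=\lceil L(\theta+\Delta/4)\rceil$ rejects all of $Q$ and nothing in $F$. Adding it lowers $\lambda(C)$ by at least $\Delta/2$. The process thus stops after at most $2/\Delta$ tests. The description has size $O(L/\Delta)=O(n^{3/5}\ln n)$, so the final set $C$ is simple for large $n$.

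The first condition in (3) holds since $F\subseteq C$. Given $U_1,\dots,U_d$, each tuple of labels from the sets $S_{U_j}\cup M_{U_j}$ is drawn with probability at least $k^{-d}$. The defect in (3) is therefore at most $k^dp(\emptyset)\le k^d\eta\le n^{-1/6}$ for large $n$. $\square$

**Lemma B.5.** *Let the $n$ examples be independent, but not necessarily identically distributed, and let the menus be nonrandom. Let $g(\mathbf C)$ be a function of the examples and of a $t$-tuple $\mathbf C$ of prediction sets. Suppose that, for fixed $\mathbf C$, changing one example changes $g(\mathbf C)$ by at most $d/n$. Let $\bar g(\mathbf C)$ be its expectation for fixed $\mathbf C$. Then, with probability $1-o(1)$, all tuples of simple sets satisfy $|g(\mathbf C)-\bar g(\mathbf C)|\le n^{-1/6}$.*

*Proof.* Address an atom by its index $i$ and the rank of its label in $S_i\cup M_i$. We read a rank that is out of range as rank one. A tuple of simple sets is then specified by a word of length $O(n^{5/8})$ over a fixed alphabet of size polynomial in $n$. There are $\exp(O(n^{5/8}\ln n))$ such words.

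Fix a word. The tuple $\mathbf C$ that it specifies depends only on the $O(n^{5/8})$ addressed examples. Replace these examples by independent copies in the argument of $g$, while keeping $\mathbf C$. This changes $g$ by $O(n^{-3/8})$. The modified sample has the original law and is independent of $\mathbf C$. By Theorem C.2, its value of $g$ deviates from $\bar g(\mathbf C)$ by more than $n^{-1/6}/2$ with probability $\exp(-\Omega(n^{2/3}))$. Since $5/8<2/3$, a union bound completes the proof. $\square$

**Lemma B.6.** *Condition on the instances, and let $r$ be any positive integer with $(r-1)\gamma<1$. Suppose that the menus depend only on the instances and that, for this $r$, every box of defect at most $\zeta$ escapes at $O(n/\ln n)$ indices. Then, with probability $1-o(1)$, every admissible $C$ has only $O(n/\ln n)$ indices with $|C(x_i)\cap M_i|<r$ and $y_i\notin C(x_i)$.*

*Proof.* Apply Lemma B.5 to the defect of $(S_i\cap C(x_i))_i$ and to the fraction of indices at which this box is empty. On the resulting event, fix an admissible $C$. All probabilities below refer to fresh independent candidate sets $S_i'$ at the same instances. By (3),

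$$
\mathbb E\operatorname{def}\big((S_i'\cap C(x_i))_i\big)\le2n^{-1/6},\qquad\sum_i\mathbb P\big(S_i'\cap C(x_i)=\emptyset\big)\le n^{5/6}.
$$

Draw $r$ fresh candidate sets at each index, and let $B_i$ be the intersection of their union with $C(x_i)$. We may generate $S_i'$ by choosing one of these $r$ sets uniformly. An unrealizable tuple of $B$ at $d$ distinct indices survives this choice with probability at least $r^{-d}$. Hence,

$$
\mathbb E\operatorname{def}(B)\le d^2/n+2r^dn^{-1/6}.
$$

By Markov's inequality, $\operatorname{def}(B)>\zeta$ has probability $O(n^{-1/42})$.

Let $J=\{i:|C(x_i)\cap M_i|<r\}$. If $i\in J$ and $|B_i|\ge r$, then $B$ escapes at $i$. The hypothesis on the menus therefore gives

$$
\sum_{i\in J}\mathbb P(|B_i|\ge r)=O(n/\ln n).\tag{5}
$$

Put $\kappa=(1-(r-1)\gamma)/2>0$. At most $n^{5/6}/\kappa$ indices have $\mathbb P(S_i'\cap C(x_i)=\emptyset)>\kappa$. Consider any other index with $y_i\notin C(x_i)$. All labels of $C(x_i)$ are false there. As long as at most $r-1$ of them have been collected, the next fresh set adds another with probability at least $1-\kappa-(r-1)\gamma=\kappa$, by (1). Thus, $\mathbb P(|B_i|\ge r)\ge\kappa^r$. By (5), the set $J$ contains only $O(n/\ln n)$ such indices. $\square$

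## C External Results

Besides the minimax theorem for finite games and the Tarski–Seidenberg theorem, we use the following results.

**Theorem C.1** (Erdős and Rado, 1960). *Any family of more than $r!\,(t-1)^r$ distinct sets of size $r$ contains a sunflower of $t$ sets.*

**Theorem C.2** (McDiarmid, 1989). *Let $g$ be a function of $n$ independent random variables that changes by at most $c$ when one of them is changed. Then, $\mathbb P(|g-\mathbb Eg|\ge\varepsilon)\le2\exp(-2\varepsilon^2/(nc^2))$ for every $\varepsilon>0$.*

**Theorem C.3** (Natarajan, 1989). *A set $F\subseteq[k]^n$ of Natarajan dimension at most $N$ satisfies $|F|\le(nk^2)^N$.*

A *$q$-DS witness* on $d$ points is a finite nonempty set $F\subseteq\mathcal H|_{x_1,\dots,x_d}$ with the following property. For every $f\in F$ and $j\in[d]$, at least $q$ members of $F$, called neighbors, differ from $f$ exactly in coordinate $j$.

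**Theorem C.4.** *(i) (Brukhim et al., 2022, Theorem 2.) Some class of Natarajan dimension one has $1$-DS witnesses on arbitrarily many points. (ii) (Charikar and Pabbaraju, 2023.) A class with $q$-DS witnesses on arbitrarily many points is not PAC learnable with lists of size $q$.*
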